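# Sequentially Sampled Random Features Match Exact Online Kernel Regression at the Cost of Batch Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Vovk–Azoury–Warmuth forecaster has regret $\lambda\|f\|^2+O(d\log T)$ on every sequence of length $T$ whose effective dimension at level $\lambda$ is at most $d$, but it needs time of order $T^2$ per round. Existing approximations keep this guarantee only under conditions on spectral decay, and under polynomial decay their cost per round is $d^4$ or more. We consider kernels with a bounded random feature expansion, which include all continuous shift-invariant kernels. We show that the same regret is attainable, in expectation against an oblivious adversary, with $O(d\log T)$ stored inputs, $O(d\log^2T)$ random features, and no condition on spectral decay. The algorithm uses memory $\tilde O(d^2)$ and amortized time $\tilde O(d+d^2/\lambda)$ per round. When $\lambda$ balances the regret bound, this time is $\tilde O(d)$, which matches fast batch solvers for independent data. The main ingredient is a form of leverage weighted feature sampling that is exactly unbiased even though the leverage scores depend on inputs not yet seen.

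**Keywords:** online learning, kernel regression, regret, random Fourier features, ridge leverage scores, effective dimension.

## 1. Introduction

In online kernel regression, a learner predicts an arbitrary sequence of labels and competes with every function in a reproducing kernel Hilbert space. The kernel version of the forecaster of Vovk (2001) and Azoury and Warmuth (2001) has essentially optimal regret, governed by the effective dimension $d$ of the kernel matrix (Gammerman et al., 2004; Jézéquel et al., 2019). However, it stores all $T$ examples and takes total time of order $T^3$. For independent data, optimal accuracy can be reached in total time $\tilde O(Td)$ and memory $\tilde O(d^2)$ (Rudi et al., 2018). It is natural to ask whether optimal regret on arbitrary sequences is available at the same price.

Two groups of methods address this question. The first projects the data on a subspace. Calandriello et al. (2017a,b) select the subspace by online leverage score sampling and save time at the expense of regret. Jézéquel et al. (2019) retain optimal regret under a capacity condition with exponent $\gamma<\sqrt2-1$, at cost $d^{4/(1-\gamma)}$ per round. Their cost falls to $d^4$ if all inputs are known beforehand, and they ask whether this gap is real. Li and Liao (2023) ask whether optimal regret is compatible with $o(T)$ memory and time per round. They show that it is for exponential decay and for $\gamma\le1/10$. Fixed subspaces tailored to particular kernels have also been analysed (Jézéquel et al., 2019; Rokhlin and Karapetyants, 2026). A projection is biased, and arbitrary labels can correlate with its bias. These analyses therefore resolve the spectrum far below the regularization level.

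The second group uses random Fourier features (Rahimi and Recht, 2007), which are unbiased. With $\sqrt T$ features, and hence time $T$ per round, they give expected regret $\tilde O(\sqrt T)$ (Rokhlin and Gurtovaya, 2025). In batch learning, sampling by ridge leverage scores reduces the number of features to about $d$ (Bach, 2017b; Avron et al., 2017; Rudi and Rosasco, 2017). Online, the scores depend on future inputs, and a feature found late cannot be evaluated on examples already discarded.

We overcome these obstacles and obtain the following results.

- We construct an online feature map of dimension $O(d\log^2T)$ that represents every function $f$ in the Hilbert space without bias and with total variance at most $\lambda\|f\|^2/2$. Even offline, such a map needs expected dimension at least the effective dimension.
- We give a forecaster whose expected regret matches the standard bound for the exact method up to a constant factor. It uses memory $\tilde O(d^2)$ and amortized time $\tilde O(d+d^2/\lambda)$.
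- Under the capacity condition, we obtain optimal regret up to a logarithm in time $\tilde O(d)$ per round for every $\gamma\in(0,1]$. For kernels with random features and regret in expectation, this answers the question of Li and Liao (2023) for all $\gamma<1$. It also improves both bounds of Jézéquel et al. (2019) without advance knowledge of the inputs.

## 2. Background

We write $\|u\|_A^2=u^\top Au$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides powers of $\log T$. *With high probability* means with probability $1-O(T^{-2})$.

### 2.1 Online Learning with Kernels

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. In round $t=1,\dots,T$, where $T\ge2$, the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. Its regret against $f\in\mathcal H$ is
$$R_T(f)=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-f(x_t))^2 .$$
Let $\mathbf K$ be the kernel matrix of $x_1,\dots,x_T$, with eigenvalues $\lambda_i$. The effective dimension is $d_{\rm eff}(\lambda)=\sum_i\lambda_i/(\lambda_i+\lambda)$. If $k(x,x)\le1$, the exact forecaster satisfies (Jézéquel et al., 2019, Propositions 1 and 2)
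$$R_T(f)\le\lambda\|f\|_{\mathcal H}^2+d_{\rm eff}(\lambda)\log(e+eT/\lambda).\tag{1}$$

### 2.2 Random Features

We consider kernels of the form
$$k(x,x')=\int z(v,x)z(v,x')\,p(dv),\qquad|z|\le1,\tag{2}$$
where $p$ is a probability measure. We call $v$ a frequency. By Bochner's theorem, every continuous shift-invariant kernel on a Euclidean space has this form after rescaling. Every $f\in\mathcal H$ can be written as
$$f(x)=\int g(v)z(v,x)\,p(dv)\quad\text{with}\quad\|g\|_{L_2(p)}=\|f\|_{\mathcal H}\tag{3}$$
(Bach, 2017a, Appendix A). The ridge leverage score of $v$ is $\mathbf z_v^\top(\mathbf K+\lambda I)^{-1}\mathbf z_v$, where $\mathbf z_v=(z(v,x_t))_{t\le T}$. Its mean under $p$ is $d_{\rm eff}(\lambda)$.

### 2.3 Concentration Inequalities

The first tool is the usual chi-squared tail bound.

**Lemma 1** (Wainwright, 2019, Example 2.11). *Let $G$ have $r$ rows and independent standard Gaussian entries. For each fixed $x$, the estimate $\frac2r\|Gx\|^2$ lies in $[\|x\|^2,3\|x\|^2]$ with probability at least $1-2e^{-r/32}$.*

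We call $G$ a *sketch*. The second tool compares a count with its conditional means.

**Lemma 2.** *Let $\chi_1,\chi_2,\dots$ be a finite adapted sequence of indicators with conditional means $q_i$. With probability at least $1-\delta$, we have $\sum_iq_i\le2\sum_i\chi_i+2\log(1/\delta)$.*

*Proof.* The conditional mean of $e^{-\chi_i}$ is at most $e^{-q_i/2}$. Hence $\mathbb E\exp\sum_i(q_i/2-\chi_i)\le1$, and Markov's inequality applies. ∎

## 3. Theoretical Analysis

The following assumptions hold throughout.

1. The sequence $(x_t,y_t)_{t\le T}$ is arbitrary, with $|y_t|\le1$, but does not depend on the learner's random choices. Expectations are over those choices.
2. The kernel satisfies Eq. (2). The measure $p$ is given by a sampler $\Phi$ such that $\Phi(U)\sim p$ when $U$ is uniform on a unit cube.
3. The learner is given $T$ and numbers $\lambda,d\ge1$ with $d_{\rm eff}(\lambda)\le d\le T/\lambda$.
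4. Real arithmetic, reduction modulo one, draws from standard distributions, and evaluations of $k$, $z$ and $\Phi$ have unit cost. An input, a frequency or a point of the cube takes unit memory.

The upper limit on $d$ is no restriction, since $d_{\rm eff}(\lambda)\le\operatorname{Tr}\mathbf K/\lambda\le T/\lambda$. Assumption 3 concerns a single value of $\lambda$ and imposes no rate of decay on the eigenvalues.

### 3.1 An Unbiased Online Feature Map

For a fixed data set, Li et al. (2021) analyse leverage weighted features by constructing, for each $f$, a weight vector of bounded norm whose error on the sample is of the order of the regularization parameter. We use the same form of comparison. In addition, our features are computed online and our approximation is unbiased.

**Theorem 1.** *Algorithm 1 computes a vector $\psi_t$ from $x_1,\dots,x_t$ in each round. Let $\Psi$ be the matrix with rows $\psi_t^\top$.*

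*(i) For each $f\in\mathcal H$ there is a random vector $u$ with $\mathbb E\|u\|^2\le2\|f\|_{\mathcal H}^2$ such that*
$$\mathbb E\langle u,\psi_t\rangle=f(x_t)\ \text{ for all }t,\qquad\sum_{t=1}^T\operatorname{Var}\langle u,\psi_t\rangle\le\frac\lambda2\|f\|_{\mathcal H}^2 .\tag{4}$$

*(ii) $\mathbb E\log\det(I+4\Psi\Psi^\top/\lambda)=O(d\log T)$.*

*(iii) In expectation and with high probability, the algorithm stores $O(d\log T)$ inputs and $\Psi$ has $O(d\log^2T)$ nonzero columns.*

For $d=d_{\rm eff}(\lambda)$, the dimension is optimal up to logarithms on every input sequence, even among maps that see all inputs in advance.

**Proposition 1.** *Let $\Psi$ be any random matrix such that, for each $f\in\mathcal H$, some random $u$ satisfies Eq. (4). Then $\mathbb E\operatorname{rank}\Psi\ge d_{\rm eff}(\lambda)$.*

### 3.2 Learning with the Squared Error Loss

By Eq. (4), replacing $f$ with $u$ increases the expected cumulative loss by at most $\lambda\|f\|_{\mathcal H}^2/2$, whatever the labels are. Combining this with a fast linear forecaster gives our main result.

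**Theorem 2.** *There is a randomized forecaster such that, for every $f\in\mathcal H$,*
$$\mathbb E\,R_T(f)\le\lambda\|f\|_{\mathcal H}^2+O(d\log T).$$
*On every run, it stores $O(d\log T)$ inputs, predicts with $O(d\log^2T)$ features, uses memory $\tilde O(d^2)$, and takes total time $\tilde O\big(T(d+d^2/\lambda)\big)$.*

For the unit ball of $\mathcal H$, the two regret terms are balanced up to a logarithm when $\lambda=d$. The time per round is then $\tilde O(d)$.

**Corollary 1.** *Suppose that the capacity condition $d_{\rm eff}(\lambda)\le(T/\lambda)^\gamma$ holds for a known $\gamma\in(0,1]$. Then expected regret $O\big(T^{\gamma/(1+\gamma)}(\|f\|_{\mathcal H}^2+\log T)\big)$ is attained with amortized time $\tilde O(T^{\gamma/(1+\gamma)})$ per round and memory $\tilde O(T^{2\gamma/(1+\gamma)})$.*

*Proof.* Apply Theorem 2 with $\lambda=d=T^{\gamma/(1+\gamma)}$. ∎

The condition always holds for $\gamma=1$, so regret $\tilde O(\sqrt T)$ against the unit ball costs total time $\tilde O(T^{3/2})$. Table 1 compares Corollary 1 with earlier work.

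| Method | Range | Regret | Time per round |
|---|---|---|---|
| Exact forecaster | $\gamma\le1$ | $d$ | $T^2$ |
| Calandriello et al. (2017b) | $\gamma<1$ | $d^{4/(1+\gamma)}$ | $d^{4(1-\gamma)/(1+\gamma)}$ |
| Jézéquel et al. (2019) | $\gamma<\sqrt2-1$ | $d$ | $d^{4/(1-\gamma)}$ |
| The same, inputs known beforehand | $\gamma<1$ | $d$ | $d^4$ |
| Li and Liao (2023) | $\gamma\le1/10$ | $d$ | $d^{10+2\gamma}$ |
| Rokhlin and Gurtovaya (2025) | $\gamma\le1$ | $\sqrt T$ | $T$ |
| **Corollary 1** | $\gamma\le1$ | $d$ | $d$ |

*Table 1: Regret against the unit ball, with $d=T^{\gamma/(1+\gamma)}$ and logarithms omitted. The second row is as computed by Jézéquel et al. (2019). The last two rows require random features and bound the expected regret. The others apply to all bounded kernels and hold surely or with high probability.*

### 3.3 Learning with the Logistic Loss

The feature map does not use the labels, so it also serves other smooth losses.

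**Corollary 2.** *For $y_t\in\{-1,1\}$, Bayesian logistic regression on the features $\psi_t$ with prior $N(0,4I/\lambda)$ has expected logistic regret at most $\lambda\|f\|_{\mathcal H}^2+O(d\log T)$.*

*Proof.* The logistic loss has second derivative at most $1/4$. By Eq. (4), the expected loss of $u$ therefore exceeds that of $f$ by at most $\lambda\|f\|_{\mathcal H}^2/16$. By Kakade et al. (2005), the Bayesian forecaster has regret at most $\frac\lambda8\|u\|^2+\frac12\log\det(I+\Psi\Psi^\top/\lambda)$ against every $u$. Take expectations and apply Theorem 1. ∎

This corollary reduces the dimension of the model. We claim no running time for it.

## 4. A Fast Online Version of Leverage Weighted Sampling

Set
$$L=\lceil6\log_2T\rceil+16,\qquad\mu=\frac\lambda{4L},\qquad\theta=\frac{\mu d}T,\qquad b=\lceil\min\{\lambda,d\}\rceil .$$

### 4.1 Sampling the Features

The algorithm keeps a *dictionary* $D$ of past rounds, initially empty. Let $\mathbf K_D$ be its kernel matrix and let $k_D(x)=(k(x_j,x))_{j\in D}$. Using the dictionary at the start of round $t$, define
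$$\alpha_t=(\mathbf K_D+\theta I)^{-1}k_D(x_t),\qquad a_t(v)=z(v,x_t)-\sum_{j\in D}\alpha_{tj}z(v,x_j),\qquad w_t=1+\|\alpha_t\|^2 .$$
The residual $a_t(v)$ is the part of the feature value that the dictionary fails to predict. Wilson et al. (2020) use such a decomposition to sample Gaussian process posteriors. Here, the accumulated squared residual of $v$ acts as a running substitute for its leverage score. By the Cauchy–Schwarz inequality,
$$a_t(v)^2\le(|D|+1)\,w_t .\tag{5}$$

We detect large residuals by random tests, organized as follows.

- **Ticks.** Round $t$ is divided into $n_t$ ticks, where $n_t$ is an integer in $[w_t,4w_t]$. It may be any function of $D$, $x_t$, and an auxiliary random variable that is redrawn whenever $D$ changes.
- **Windows.** Ticks are grouped into windows of $b$ consecutive ticks, regardless of round boundaries. A window closes early when $D$ changes, so $H=b(|D|+1)$ is constant within a window.
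- **Probes.** A probe is a frequency $v$ attached to a window. At each tick of that window belonging to round $t$, it *fires* independently with probability $a_t(v)^2/(n_tH)$. It is removed when it fires or the window closes. By Eq. (5), the firing probability is at most $1/b$ per tick.

As in the batch method of Li et al. (2021), features are selected from a pool drawn from $p$. Our pool consists of *slots* $(\ell,j)$, with level $1\le\ell\le L$ and $1\le j\le2^\ell$. To avoid storing it, we use the polynomial construction of limited independence (Joffe, 1974). Number the slots by distinct integers, draw $W_0,\dots,W_{L-1}$ uniformly from the cube, and give slot number $i$ the frequency $\Phi(\sum_ri^rW_r\bmod1)$. A nonsingular integer Vandermonde matrix induces a surjective homomorphism of the torus, and so preserves the uniform law. Hence the frequencies $v_{\ell j}$ have law $p$, and any $L$ of them are independent.

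**Algorithm 1: Online leverage weighted features (round $t$)**

*Dictionary stage.*

1. Each new window receives a Poisson$(H/\mu)$ number of probes with fresh independent frequencies from $p$.
2. At each tick, toss a coin with heads probability $d/T$. If it shows heads or one of these probes fires, insert $t$ into $D$ and cancel the remaining ticks of the round.

*Pool stage.* This stage has its own randomness. If $t$ was not inserted, it goes through the same ticks and windows.

3. Each new window receives a Poisson$(2H/\mu)$ number of probes at each level. Each probe is assigned to a uniformly random slot of that level and takes its frequency. It is *marked* with probability $1/2$.
4. A slot is *born* when one of its probes fires, and *dies* when one of its marked probes fires. Slots of level $1$ are born from the outset, and slots of level $L$ never die. Let $I_{\ell j}(t)$ indicate that the slot is born and not dead after the ticks of round $t$.

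*Output.*

5. Return $\psi_t=(\psi_t^{\rm dic},\psi_t^{\rm pool})$. Let $C$ be the lower Cholesky factor of $\mathbf K_D+\theta I$ after step 2. If $t$ was inserted, then $\psi_t^{\rm dic}$ is the last row of $C$ and $\psi_t^{\rm pool}=0$. Otherwise,
$$\psi_t^{\rm dic}=C^{-1}k_D(x_t),\qquad(\psi_t^{\rm pool})_{\ell j}=\sqrt{L2^{-\ell}}\;a_t(v_{\ell j})\,I_{\ell j}(t).$$
In both cases, $\psi_t^{\rm dic}$ is padded with zeros to length $T$.

Level $\ell$ represents a frequency while its accumulated squared residual is of order $2^\ell\mu$. The marks ensure that, for each frequency, the death time at one level has the same law as the birth time at the next. The activation probabilities then telescope to one, much as in multilevel debiasing (Rhee and Glynn, 2015). The algorithm never has to compute them.

### 4.2 The Linear Forecaster

Running the Vovk–Azoury–Warmuth forecaster on $\psi_t$ would cost $\tilde O(d^2)$ per round. Instead, we update the weights only at the ends of $\tilde O(d)$ *epochs*. The updates use a row-sampled covariance matrix, as in Cohen et al. (2016) and Calandriello et al. (2017a). Within an epoch, regression along one random direction compensates for the stale weights.

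**Algorithm 2: Epoch forecaster**

Set $\kappa=\lambda/4$, $A_1=\kappa I$ and $\beta_1=0$. At the start of epoch $e$, draw $h_e\sim N(0,A_e^{-1})$. In each round $t$ of the epoch:

1. Let $o_t=\langle\beta_e,\psi_t\rangle$ and $\xi_t=\langle h_e,\psi_t\rangle$. Let $\eta_t$ minimize $\eta^2/4+\sum_{s\in e,\,s<t}(y_s-o_s-\eta\xi_s)^2$. Predict $o_t+\eta_t\xi_t$, clipped to $[-1,1]$.
2. Obtain an estimate $\hat\tau_t\in[\tau_t,3\tau_t]$ of $\tau_t=\psi_t^\top A_e^{-1}\psi_t$, without using any of the vectors $h_e$.
3. Call the round *forced* if $t=T$ or $\sum_{s\in e,\,s\le t}\hat\tau_s>1/4$. Set $q_t=1$ if it is forced, and $q_t=\hat\tau_t$ otherwise.
4. After seeing $y_t$, close the epoch with probability $q_t$. On closing, set
$$A_{e+1}=A_e+\frac{\psi_t\psi_t^\top}{q_t},\qquad\beta_{e+1}=\beta_e+A_{e+1}^{-1}\sum_{s\in e}(y_s-o_s)\psi_s .$$

Section 5.3 shows how to run both algorithms without computing $\alpha_t$ or $\psi_t$ in every round.

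## 5. Proofs

Since $2^{L/2}\ge\max\{256T^3,L^2\}$, we have $2^L\ge256L^2T^3$. In particular, $\log(1+32LT)\le L$. As $\lambda_i\le T$ and $\lambda\ge1$, it follows that for $0<c\le32L$,
$$\log\det(I+c\mathbf K/\lambda)\le\sum_i\min\{c\lambda_i/\lambda,\,L\}\le32L\sum_i\min\{\lambda_i/\lambda,\,1\}\le64Ld .\tag{6}$$

Let $\varphi_t=(z(\cdot,x_t),\sqrt\theta\,\mathbf e_t)\in L_2(p)\oplus\mathbb R^T$, where $\mathbf e_t$ is a standard basis vector. These vectors have Gram matrix $\mathbf K+\theta I$. At the start of round $t$, the projection of $\varphi_t$ on the span of the dictionary vectors is $\sum_{j\in D}\alpha_{tj}\varphi_j$. The squared distance to that span is
$$\sigma_t^2=\|a_t\|_{L_2(p)}^2+\theta w_t\le\|\varphi_t\|^2\le2 .\tag{7}$$
Moreover, $\psi_t^{\rm dic}$ lists the coordinates, in the Gram–Schmidt basis, of the projection of $\varphi_t$ on the span of the dictionary after step 2. We write $D_T$ for the final dictionary.

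### 5.1 Proof of Theorem 1

We need two lemmas. The first describes how quickly probes detect a residual.

**Lemma 3.** *Fix a list of rounds together with their ticks, windows and residuals. Independently give each window a Poisson$(cH/\mu)$ number of probes with independent frequencies of law $\nu$. Let $\rho_t=\mu^{-1}\sum_{s\le t}\|a_s\|_{L_2(\nu)}^2$, with all sums over the list. The probability $S(t)$ that no probe has fired by the end of round $t$ satisfies*
$$e^{-c\rho_t}\le S(t)\le e^{-c\rho_t/2},\qquad\sum_t\|a_t\|_{L_2(\nu)}^2\,S(t)\le\frac{2\mu}c .$$

*Proof.* Fix a window, and let $\pi(v)\le1$ be the sum of the firing probabilities of $v$ over its ticks up to the end of round $t$. A probe with frequency $v$ fires by then with probability between $1-e^{-\pi(v)}\ge\pi(v)/2$ and $\pi(v)$. The quantities $(cH/\mu)\int\pi\,d\nu$ sum over the windows to $c\rho_t$. Hence the number of probes that have fired is Poisson with mean in $[c\rho_t/2,\,c\rho_t]$, which gives the first claim. The sum in the second claim is then at most $\mu\int_0^\infty e^{-c\rho/2}d\rho$, because the integrand is decreasing. ∎

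The second lemma controls the dictionary. Online sampling in proportion to residuals appears in Bhaskara et al. (2019), and the comparison with determinants goes back to Deshpande and Vempala (2006). Let $N$ be the number of ticks executed in the dictionary stage that cause no insertion, and let
$$Z=\frac1\mu\sum_{t\notin D_T}\|a_t\|_{L_2(p)}^2+\frac dT\,N .$$
Since $\theta w_t\le\mu(d/T)n_t$, we have $\sum_{t\notin D_T}\sigma_t^2\le\mu Z$.

**Lemma 4.** *We have $\mathbb E\,2^{|D_T|}\le e^{72Ld}$ and $\mathbb E\,e^{Z/16}\le e^{37Ld}$. Consequently, $|D_T|$ and $Z$ are $O(Ld)$ in expectation and with high probability.*

*Proof.* Condition on the history up to an insertion, or up to the start, and on the next auxiliary variable. This fixes the ticks, windows and residuals that will be used until the next insertion. A union bound over the coins and probes of round $t$ shows that this insertion occurs in round $t$ with probability at most
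$$n_t\theta/\mu+\|a_t\|_{L_2(p)}^2/\mu\le4\sigma_t^2/\mu .$$
The right side depends only on $t$ and the current dictionary. A Gram determinant is the product of the successive squared distances, so for every set $S$ of rounds,
$$\mathbb P(D_T=S)\le\det\big(4(\mathbf K_S+\theta I)/\mu\big).$$
The principal minors of a matrix $M$ sum to $\det(I+M)$. Together with Eq. (6), this gives
$$\mathbb E\,2^{|D_T|}\le\det\big(I+8(\mathbf K+\theta I)/\mu\big)\le(1+8d/T)^T\det(I+8\mathbf K/\mu)\le e^{72Ld}.$$

The insertions divide the run into $|D_T|+1$ gaps. Let $X_i$ and $Y_i$ be the contributions of gap $i$ to the two terms of $Z$, and condition on the past as above. If $X_i>x$, then the first round at which $\rho_t$, accumulated from the start of the gap, exceeds $x$ was completed without a firing. Lemma 3 with $c=1$ gives $\mathbb P(X_i>x)\le e^{-x/2}$. The coins give $\mathbb P(Y_i>x)\le e^{-x}$.

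Thus $e^{X_i/4}$ and $e^{Y_i/4}$ have conditional means at most $2$, and by Cauchy–Schwarz so does $e^{(X_i+Y_i)/8}$. The product of the factors $e^{(X_i+Y_i)/8}/2$ over successive gaps is therefore a supermartingale, and $\mathbb E[e^{Z/8}2^{-|D_T|-1}]\le1$. Applying Cauchy–Schwarz again,
$$\mathbb E\,e^{Z/16}\le\big(\mathbb E\,2^{|D_T|+1}\big)^{1/2}\le e^{37Ld}.$$
The last claim follows from the inequalities of Jensen and Markov. ∎

*Proof of Theorem 1.* The dictionary stage does not depend on the pool stage, so we condition on its entire run and average over it at the end of each part.

*Activation probabilities.* For $1\le\ell<L$, let $S_\ell(t,v)$ be the probability in Lemma 3 for the list of rounds outside $D_T$, with $c=2^{-\ell}$ and $\nu$ the point mass at $v$. Set $S_0=0$ and $S_L=1$.

By Poisson splitting, different slots receive their probes independently. In each window, a slot of level $\ell$ receives Poisson$(2^{1-\ell}H/\mu)$ probes, of which Poisson$(2^{-\ell}H/\mu)$ are marked. Given that its frequency is $v$, the slot is therefore unborn with probability $S_{\ell-1}(t,v)$ and not dead with probability $S_\ell(t,v)$. An unborn slot is not dead, so
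$$P_\ell(t,v):=\mathbb P\big(I_{\ell j}(t)=1\mid v_{\ell j}=v\big)=S_\ell(t,v)-S_{\ell-1}(t,v),\qquad\sum_{\ell=1}^LP_\ell(t,v)=1 .\tag{8}$$
We also have, for every $\ell$ and $v$,
$$\sum_{t\notin D_T}a_t(v)^2P_\ell(t,v)\le2^{\ell+1}\mu .\tag{9}$$
For $\ell<L$, this follows from $P_\ell\le S_\ell$ and Lemma 3. For $\ell=L$, Eqs. (5) and (7) bound the sum by $2T^2/\theta\le2T^3/\mu$, and $T^3/\mu^2\le16L^2T^3\le2^L$.

*Part (i).* Take $g$ from Eq. (3), so that $\langle(g,0),\varphi_t\rangle=f(x_t)$. Let $u^{\rm dic}$ consist of the inner products of $(g,0)$ with the Gram–Schmidt basis of the final dictionary, and let
$$u^{\rm pool}_{\ell j}=g(v_{\ell j})/\sqrt{L2^\ell}.$$
Bessel's inequality gives $\|u^{\rm dic}\|^2\le\|f\|_{\mathcal H}^2$, and $\mathbb E\|u^{\rm pool}\|^2=\|f\|_{\mathcal H}^2$.

If $t\in D_T$, then $\langle u,\psi_t\rangle=f(x_t)$ exactly. Otherwise,
$$\langle u,\psi_t\rangle=\sum_j\alpha_{tj}f(x_j)+\sum_{\ell,j}2^{-\ell}g(v_{\ell j})\,a_t(v_{\ell j})\,I_{\ell j}(t).$$
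By Eq. (8), the second sum has mean $\int ga_t\,dp=f(x_t)-\sum_j\alpha_{tj}f(x_j)$. Its terms are pairwise independent, so Eq. (9) gives
$$\sum_t\mathbb E\big(\langle u,\psi_t\rangle-f(x_t)\big)^2\le\sum_{\ell}2^{-\ell}\int g(v)^2\sum_{t\notin D_T}a_t(v)^2P_\ell(t,v)\,p(dv)\le2L\mu\|f\|_{\mathcal H}^2 .$$
Since $2L\mu=\lambda/2$, this proves Eq. (4).

*Part (ii).* The Gram matrix of the vectors $\psi_t^{\rm dic}$ is that of the projections $\varphi_t-r_t$. Here $r_t=0$ for $t\in D_T$, and $\|r_t\|^2=\sigma_t^2$ otherwise. Let $R$ be the Gram matrix of the $r_t$, and let $Q$ be that of the $\psi_t^{\rm pool}$. Then
$$\Psi\Psi^\top\preceq2\mathbf K+2\theta I+2R+Q,\qquad\operatorname{Tr}R\le\mu Z,\qquad\mathbb E\operatorname{Tr}Q=L\sum_{t\notin D_T}\|a_t\|_{L_2(p)}^2\le\frac{\lambda Z}4,\tag{10}$$
where the equality uses Eq. (8). For positive semidefinite $M$ and $M'$, we have $\log\det(I+M+M')\le\log\det(I+M)+\operatorname{Tr}M'$. Hence, by Eq. (6) and Lemma 4,
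$$\mathbb E\log\det(I+4\Psi\Psi^\top/\lambda)\le\log\det(I+8\mathbf K/\lambda)+\frac{2d}L+\Big(\frac2L+1\Big)\mathbb EZ=O(Ld).$$

*Part (iii).* Let $B$ be the number of slots ever born. There are at most $|D_T|+B$ nonzero columns. By the lower bound in Lemma 3, a slot of level $\ell\ge2$ is born with probability at most $2^{1-\ell}Z$. The conditional mean of $B$ is therefore at most $\bar B=2+2LZ$. Any $L$ birth indicators are independent, so
$$\mathbb E\big[B(B-1)\cdots(B-L+1)\big]\le\bar B^L .$$
Markov's inequality gives $\mathbb P(B\ge2\bar B+L)\le2^{-L}$, and Lemma 4 completes the proof. ∎

### 5.2 Proof of Proposition 1

Let $\Pi$ be the projection on the column space of $\Psi$, and let $\omega_i$ be orthonormal eigenvectors of $\mathbf K$ with $\lambda_i>0$. The function $f=\lambda_i^{-1/2}\sum_t\omega_{it}k(x_t,\cdot)$ has norm one, and its vector of values is $\sqrt{\lambda_i}\,\omega_i$. By Eq. (4) and Cauchy–Schwarz,
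$$\lambda_i=\big(\mathbb E\langle\Pi\omega_i,\Psi u\rangle\big)^2\le\mathbb E\|\Pi\omega_i\|^2\;\mathbb E\|\Psi u\|^2\le(\lambda_i+\lambda/2)\,\mathbb E\|\Pi\omega_i\|^2 .$$
Dividing by $\lambda_i+\lambda/2$ and summing gives $\mathbb E\operatorname{Tr}\Pi\ge d_{\rm eff}(\lambda)$. ∎

### 5.3 Proof of Theorem 2

We first analyse Algorithm 2 on a fixed sequence of features.

**Lemma 5.** *Fix $\Psi$ and $u$, and let $J$ be the number of epochs. Then*
$$\mathbb E\sum_t(y_t-\hat y_t)^2\le\sum_t(y_t-\langle u,\psi_t\rangle)^2+\kappa\|u\|^2+8\,\mathbb EJ,\qquad\mathbb EJ\le1+225\log\det(I+\Psi\Psi^\top/\kappa).$$

*Proof.* Let $F_e(\beta)=\sum_{t\in e}(y_t-\langle\beta,\psi_t\rangle)^2$ and $\delta=\beta_{e+1}-\beta_e$. Write $e^-$ for epoch $e$ without its last round. These rounds are unforced, so $\sum_{t\in e^-}\tau_t\le1/4$.

*Within an epoch.* Let $V_t=1/4+\sum_{s\in e,\,s\le t}\xi_s^2$. Completing the square shows that round $t$ raises the minimum of the objective in step 1 by $(y_t-o_t-\eta_t\xi_t)^2V_{t-1}/V_t$. Following the clipping argument of Zhdanov and Kalnishkan (2013),
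$$(y_t-\hat y_t)^2\le(y_t-o_t-\eta_t\xi_t)^2\frac{V_{t-1}}{V_t}+4\Big(1-\frac{V_{t-1}}{V_t}\Big).$$
The last term is at most $16\xi_t^2$, and the last round of the epoch costs at most $4$. Thus, for every real $\eta$,
$$\sum_{t\in e}(y_t-\hat y_t)^2\le\sum_{t\in e^-}(y_t-o_t-\eta\xi_t)^2+\frac{\eta^2}4+16\sum_{t\in e^-}\xi_t^2+4 .$$

The epoch boundaries, matrices and weights are computed without using $h_e$. Conditionally on all of them, $h_e$ still has law $N(0,A_e^{-1})$. Choose $\eta=\langle h_e,A_e\delta\rangle$. Then $(\eta,\xi_t)$ is a centred Gaussian pair with
$$\mathbb E\eta^2=\|\delta\|_{A_e}^2,\qquad\mathbb E\xi_t^2=\tau_t,\qquad\mathbb E\eta\xi_t=\langle\delta,\psi_t\rangle,\qquad\operatorname{Var}(\eta\xi_t)\le2\tau_t\|\delta\|_{A_e}^2 .$$
The conditional expected loss of the epoch is therefore at most
$$F_e(\beta_{e+1})+\tfrac34\|\delta\|_{A_e}^2+8 .\tag{11}$$

*Across epochs.* Let $C_e=\sum_{t\in e}\psi_t\psi_t^\top$. The update rule says that $\nabla F_e(\beta_e)=-2A_{e+1}\delta$. Expanding the quadratic $F_e$ around $\beta_e$ gives
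$$F_e(\beta_{e+1})-F_e(u)=\|u-\beta_e\|_{A_{e+1}}^2-\|u-\beta_{e+1}\|_{A_{e+1}}^2-\|u-\beta_e\|_{C_e}^2+\|\delta\|_{C_e}^2-\|\delta\|_{A_{e+1}}^2 .$$
Since $\psi_t\psi_t^\top\preceq\tau_tA_e$ and $q_t\le1$, we have $C_e\preceq\frac14A_e+(A_{e+1}-A_e)$. The last two terms thus sum to at most $-\frac34\|\delta\|_{A_e}^2$. Let $\chi_t$ indicate that an epoch closes at round $t$. Then Eq. (11) is at most
$$F_e(u)+8+\|u-\beta_e\|_{A_e}^2-\|u-\beta_{e+1}\|_{A_{e+1}}^2+\sum_{t\in e}\Big(\frac{\chi_t}{q_t}-1\Big)\langle u-\beta_e,\psi_t\rangle^2 .$$
Rounds with $q_t=0$ have $\psi_t=0$ and are omitted from the sum. Each remaining term has mean zero given the history before its coin is tossed. Summing over epochs proves the first claim.

*Number of epochs.* Let $X=\log\det(A_{J+1}/\kappa)$. Since $\mathbb EA_{J+1}=\kappa I+\Psi^\top\Psi$, concavity gives $\mathbb EX\le\log\det(I+\Psi\Psi^\top/\kappa)$.

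A closing multiplies the determinant by $1+\tau_t/q_t$. This factor is at least $25/24$ if the round is unforced or if $\hat\tau_t>1/8$, so there are at most $25X$ such closings. In every other epoch, except possibly the last, the values $q_t$ of the unforced rounds sum to more than $1/8$. Hence
$$J\le1+25X+8\sum_{t\text{ unforced}}q_t .\tag{12}$$
The last sum has the same mean as the number of unforced closings, which is at most $25X$. ∎

*Proof of Theorem 2.* Condition on Algorithm 1, apply Lemma 5 to the vector $u$ of Theorem 1, and take expectations. Since $\kappa=\lambda/4$, parts (i) and (ii) of Theorem 1 give
$$\mathbb E\,R_T(f)\le\frac\lambda2\|f\|_{\mathcal H}^2+2\kappa\|f\|_{\mathcal H}^2+O(Ld)=\lambda\|f\|_{\mathcal H}^2+O(Ld).\tag{13}$$
It remains to implement the algorithms within the stated resources.

*Step 1: Sketches.* Following Spielman and Srivastava (2011), we estimate squared norms with sketches of $r=O(L)$ rows. There are three uses.

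(a) We estimate $w_t=\|(1,\alpha_t)\|^2$ by $\hat w_t$ and set $n_t=\lceil\hat w_t\rceil$. This sketch is the auxiliary variable of Section 4.1 and is redrawn at each insertion.

(b) We set $\hat\tau_t=\frac2r\sum_{i\le r}\langle h_e^{(i)},\psi_t\rangle^2$, where the $h_e^{(i)}$ are further independent draws from $N(0,A_e^{-1})$.

(c) We simulate the probes of each stage as follows. Probes of dead slots and of born slots of level $L$ have no effect and are discarded. Marks are drawn only upon firing. At a tick, let $\pi_i$ be the firing probabilities of the remaining probes $v_i$. Their sum is a known multiple of $\|(a_t(v_i))_i\|^2$, so a sketch gives an estimate $\hat\pi$ of it.

With probability $q=\min\{1,\hat\pi\}$ we *inspect* the tick, and otherwise nothing fires. An inspection computes all $\pi_i$ and $P=1-\prod_i(1-\pi_i)$. With probability $P/q$, it draws the set of firing probes conditionally on that set being nonempty. Otherwise nothing fires. If $\sum_i\pi_i\le\hat\pi\le3\sum_i\pi_i$, then $q/6\le P\le q$, and the firings have exactly the required law given the past. This sketch is redrawn at each new window and after each inspection.

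Consider a *reference run* in which every estimate is clamped to the range in Lemma 1. This is a valid run of Algorithms 1 and 2, so Eq. (13) applies to it. When a sketch is drawn, it can only be applied to a family of at most $T$ vectors that is independent of it. For (a) and (c), this is because the inputs are fixed. For (b), condition on $\Psi$. By Eq. (7), $n_t\le8/\theta\le32LT$, so the number of sketches is polynomial in $T$. By Lemma 1 and a union bound, with high probability no clamping takes place. The actual algorithm, which omits the clamping, then agrees with the reference run.

*Step 2: Counts.* The following bounds hold with high probability in the reference run.

- We have $|D_T|=O(Ld)$ and $m:=|D_T|+B=O(L^2d)$, by the proof of Theorem 1.
- There are at most $|D_T|+TZ/d=O(LT)$ ticks, and hence $O(LT/b+Ld)$ windows.
- Each window has $O(L^3d)$ probes. Indeed, their number is Poisson with mean at most $(2L+1)H/\mu$, and $b\le2\lambda$.
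- There are $O(m)$ inspections. Each causes an insertion, a birth or a death with conditional probability at least $1/12$. There are at most $2m$ such changes, so Lemma 2 applies.
- There are $O(Lm)$ epochs. By Eq. (10), $\mathbb E\operatorname{Tr}(A_{J+1}-\kappa I)=\mathbb E\operatorname{Tr}\Psi\Psi^\top=O(LT)$. The matrix $A_{J+1}-\kappa I$ has rank at most $m$, so Markov's inequality gives $X=O(Lm)$. Now apply Lemma 2 to the sum in Eq. (12).

Call the start of a window, an inspection, an insertion, or the closing of an epoch a *refresh*. Since $d\le T/\lambda\le2T/b$, there are $\tilde O(T/b)$ refreshes.

*Step 3: Cost.* Algorithm 2 stores only the at most $m$ coordinates that have appeared. On the others, $A_e$ equals $\kappa I$ and $\beta_e$ vanishes, so their Gaussian entries can be drawn when first needed. We maintain Cholesky factors of $\mathbf K_D+\theta I$ and $A_e$. Updating a factor, solving a system, or drawing a Gaussian vector takes time $O(m^2)$.

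Let $c_t$ list the values $k(x_j,x_t)$ for $j\in D$ and the values $z(v,x_t)$ for the current probes and born slots. It is computed in time $\tilde O(d)$. Between refreshes, the vectors $\alpha_t$, $(a_t(v_i))_i$ and $\psi_t$ are fixed linear images of $c_t$. Each of these maps, and its transpose, can be applied in time $\tilde O(d^2)$ using triangular solves and the values $z(v,x_j)$ for $j\in D$.

Between refreshes, the algorithms need only $O(L)$ fixed linear functionals of these vectors: the sketch rows, $o_t$ and $\xi_t$. At each refresh, we apply the transposed maps to express these functionals in terms of $c_t$. We also accumulate $\sum_t(y_t-o_t)c_t$ and convert it to $\sum_t(y_t-o_t)\psi_t$ at the next refresh, before the map changes. In a round with an insertion, $\psi_t$ is computed explicitly. The scalar $\eta_t$ is maintained in constant time.

Thus a tick costs $\tilde O(d)$ and a refresh costs $\tilde O(d^2)$. The memory is $\tilde O(d^2)$, and the total time is
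$$\tilde O\big(Td+Td^2/b\big)=\tilde O\big(T(d+d^2/\lambda)\big).$$

*Step 4: Enforcing the bounds.* If the algorithm is about to exceed any of its resource bounds, it stops updating and predicts zero from then on. It still agrees with the reference run with high probability. Both cumulative losses lie in $[0,4T]$, so Eq. (13) changes by $O(1)$. ∎

## 6. Discussion

For kernels with bounded random features, the regret bound of exact online kernel regression is attainable with a number of features close to the effective dimension. At the balanced choice of $\lambda$, the time and memory match those of the batch method of Rudi et al. (2018) up to logarithms. Theorem 1 and Proposition 1 also show that, for unbiased feature maps, seeing the inputs sequentially costs only logarithmic factors in dimension.

The improvement over Jézéquel et al. (2019) and Li and Liao (2023) comes from how the part of the kernel outside the dictionary is treated. Those methods discard it and must make it very small. We estimate it without bias, so only its variance enters the regret, and the dictionary can stop near the regularization level.

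In exchange, our guarantee is narrower in three respects. It requires a random feature expansion, it holds in expectation, and it assumes an oblivious sequence. The proof uses the last two restrictions in an essential way, because the first-order error cancels only on average and only for labels independent of the features. We have not shown that the same resources suffice for high-probability regret or against an adaptive adversary. We also do not know whether the memory can be reduced to $\tilde O(d)$, or whether the term $d^2/\lambda$ is needed when $\lambda\ll d$.
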